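\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bn}{\mathbf n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\SU}{\mathcal{SU}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof.~}}{\hfill$\Box$\par\medskip}
\newenvironment{remark}{\noindent{\em Remark.~}}{\par\medskip}

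\begin{document}
\title{Balanced realizations and the limiting homotopy type of
two-dimensional stable all-pass systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the spaces of $p\times p$ stable all-pass systems in two
variables, with complex coefficients and without singularities on the
closed bidisk. The main result is that, in the limit obtained by
appending delays, they have the weak homotopy type of a component of
the space of all continuous maps from the torus to the unitary group.
For $p\ge2$ this fails in three or more variables. In each fixed
bidegree $(n_1,n_2)$ with $n_1,n_2\ge1$, the systems are parametrized,
chart by chart and without redundancy, by a unitary matrix, the Schur
vectors of two one-dimensional sections, and an $n_1\times n_2$
coupling matrix. If also $p\ge2$, their space is connected and has
fundamental group $\ZZ^2$. In contrast with the one-dimensional case,
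it is then not a topological manifold and cannot be covered by
continuous balanced canonical forms.
\end{abstract}

\section{Introduction}
\label{intro}

Stable all-pass, or lossless, systems serve as building blocks in
rational approximation, identification and orthogonal filter design.
For these purposes one needs to know the set that they form. In one
variable this set is well understood. The $p\times p$ lossless
functions of McMillan degree $n$ constitute a smooth manifold
\cite{ABG94}. Hanzon, Olivi and Peeters \cite{HOP} covered it by charts
derived from the tangential Schur algorithm, each carrying a balanced
realization that depends smoothly on the Schur vectors. The need for
several charts has a topological origin \cite{HK76,Bar90}. The topology
is also known: as $n$ grows, the manifold approximates a component of
the space of all loops in the unitary group \cite{PS86,Mit86}, in
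parallel with Segal's theorem on rational functions \cite{Seg79}.

A second body of work concerns lossless systems with two independent
delays, which occur in image processing and in network synthesis
\cite{Koga}. Kummert \cite{Kum89} proved that they have minimal unitary
realizations; see also \cite{BSV05,Kne21}. Such realizations need not
be unique, and the associated Agler decompositions have been analyzed
in \cite{GW04,BSV05,Kne10,BK13,Kne15}. These results treat one function
at a time. Little seems to be known about the space of all such
functions, except in the scalar case, where it is the product of a
circle and a contractible set of polynomials. The usual tools are
missing: in two variables there is in general neither a factorization
into first order sections nor an inner-outer factorization.

The present paper determines which parts of the one-dimensional theory
survive. Section \ref{coupling} writes a two-dimensional balanced
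realization as a coupling of two one-dimensional ones. In Section
\ref{hidden} all balanced realizations of a given function are
connected by explicit rank one modifications, and the charts of
\cite{HOP} are extended to a one-to-one parametrization. Section
\ref{fundamental} computes the fundamental group for $p\ge2$ and
$n_1,n_2\ge1$. It has a generator with no one-dimensional counterpart,
which rules out both a manifold structure and overlapping balanced
canonical forms. Sections \ref{deformations} and \ref{homotopy} contain
the main result, Theorem \ref{main}: after enough delays have been
appended, every continuous family of unitary functions on the torus,
indexed by a compact polyhedron, can be deformed into a family of
lossless systems. The deformation leaves fixed any subpolyhedron on
which the family is already lossless. This identifies all homotopy
groups in the limit. We end by showing that the statement is false in
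three or more variables when $p\ge2$.

\section{Preliminaries}
\label{preliminaries}

This section fixes the notation and collects the background results.
The variables $z,w$ stand for delays, so the convention of \cite{HOP}
is recovered by inverting them. We write $\DD$ for the open unit disk,
$\TT$ for the unit circle, and $\cU_p$ and $\SU_p$ for the unitary and
special unitary groups. Dimensions are real dimensions. We use standard
facts on semialgebraic sets (dimension, triangulation, and existence of
semialgebraic selections), for which see \cite{BCR}.

\medskip\noindent\emph{Lossless functions of two variables.}

\smallskip\noindent
For $\bn=(n_1,n_2)$, let $\cC^p_\bn$ be the space of continuous maps
$F:\TT^2\to\cU_p$ such that $\det F$ has winding number $n_1$ in $z$
and $n_2$ in $w$, with the uniform topology. A rational $p\times p$
matrix $G(z,w)$ is \emph{lossless} if it is analytic near
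$\overline\DD^2$ and unitary on $\TT^2$. The lossless functions in
$\cC^p_\bn$ are said to have \emph{bidegree} $\bn$. They form the
subspace $\cL^p_\bn$.

A polynomial $q(z,w)$ is \emph{stable} if $q(0,0)=1$ and $q$ has no
zero on $\overline\DD^2$. Bars and stars on functions refer to their
values on $\TT^2$, so that $\bar q$ is a Laurent polynomial.

\begin{lemma}
\label{denominator}
For $G\in\cL^p_\bn$ there are a unique $c\in\TT$ and a unique stable
$q$ such that
\begin{equation}
\label{det}
\det G=c\,z^{n_1}w^{n_2}\,\bar q/q .
\end{equation}
Both $q$ and $qG$ are polynomials of degree at most $\bn$, and their
coefficients depend continuously on $G$.
\end{lemma}
\begin{proof}
Formula (\ref{det}), with $\deg q\le\bn$, is the description of the
scalar inner functions that are continuous on the closed bidisk
\cite[Thm.\ 5.2.5]{Rudin}. Take a continuous logarithm of
$z^{-n_1}w^{-n_2}\det G$. The part of its Fourier series with indices
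in $\ZZ_{\ge0}^2\setminus\{0\}$ is $-\log q$. This gives uniqueness and
continuity of $q$. Finally, $qG$ is analytic, while the identity
$qG=c\,z^{n_1}w^{n_2}\bar q\,\operatorname{adj}(G^*)$ bounds its
exponents by $\bn$.
\end{proof}

We use the coefficients of $(q,qG)$ to regard $\cL^p_\bn$ as a
semialgebraic set.

\medskip\noindent\emph{Realization theory.}

\smallskip\noindent
A \emph{realization} of size $\bn$ is an expression
\[
G=D+CZ(I-AZ)^{-1}B,\qquad Z=\diag(zI_{n_1},wI_{n_2}),
\]
with realization matrix
$R=\left[\begin{smallmatrix}D&C\\B&A\end{smallmatrix}\right]$. A
realization of $G\in\cL^p_\bn$ will be called \emph{balanced} if it has
size $\bn$ and $R$ is unitary. In one variable these are exactly the
minimal balanced realizations \cite[Prop.\ 3.2]{HOP}.

\begin{theorem}[Kummert \cite{Kum89}; see also \cite{Kne21}]
\label{kummert}
Every $G\in\cL^p_\bn$ has a balanced realization.
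\end{theorem}

\begin{lemma}
\label{minimal}
(i) Every realization of $G\in\cL^p_\bn$ has size at least $\bn$. If
the size is $\bn$, then $\det(I-AZ)=q$.\\
(ii) A unitary realization matrix of size $\bn$ defines an element of
$\cL^p_\bn$ if and only if $\det(I-AZ)$ has no zero on $\TT^2$.
\end{lemma}
\begin{proof}
(i) We have $\det G=\det\Xi/\det(I-AZ)$, where
$\Xi=\left[\begin{smallmatrix}D&-CZ\\B&I-AZ\end{smallmatrix}\right]$,
and the degree of $\det\Xi$ is at most the size. The polynomial
$\tilde q=z^{n_1}w^{n_2}\bar q$ has degree exactly $\bn$. It is coprime
to $q$, because when one variable is fixed on $\TT$ the zeros of
$\tilde q$ lie inside the circle and those of $q$ outside. So $\tilde
q$ divides $\det\Xi$, and both claims follow from (\ref{det}).

(ii) Necessity follows from (i). For the converse, $\det(I-AZ)$ has no
zero in $\DD^2$ since $\|A\|\le1$. By Hurwitz's theorem, a zero in
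$\TT\times\DD$ or $\DD\times\TT$ would make it vanish on a line meeting
$\TT^2$. Hence it is stable, and $G$ is lossless by unitarity of $R$.
On $\TT^2$,
\[
R^*\Xi=\begin{bmatrix}I&B^*\\0&-Z(I-AZ)^*\end{bmatrix},
\]
so $\det G$ has winding numbers $\bn$.
\end{proof}

\noindent\emph{Unitary functions on the torus.}

\smallskip\noindent
Call $F\in\cC^p_\bn$ \emph{normalized} if $F(1,1)=I$. Every $F$ is
uniquely a constant unitary matrix times a normalized function. A
normalized $F$ is determined by its sections $F(z,1)$ and $F(1,w)$
together with
\begin{equation}
\label{rho}
\rho(F)=F(z,w)\,F(1,w)^{-1}F(z,1)^{-1},
\end{equation}
and these can be prescribed independently. The function $\rho(F)$
equals $I$ when $z=1$ or $w=1$, so it is a based map $S^2\to\cU_p$.
Since $\pi_2(\cU_p)=0$, the space $\cC^p_\bn$ is connected, and
\begin{equation}
\label{groups}
\pi_k(\cC^p_\bn)\cong
\pi_k(\cU_p)\oplus\pi_{k+1}(\cU_p)^2\oplus\pi_{k+2}(\cU_p),
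\qquad k\ge1.
\end{equation}
For $p\ge2$ this gives $\pi_1(\cC^p_\bn)\cong\ZZ^2$. The first integer
attached to a loop is the winding number of $\det F(1,1)$. The second
is the class in $\pi_3(\cU_p)\cong\ZZ$ obtained by normalizing and
applying $\rho$. We call it the \emph{index} of the loop.

\section{Balanced realizations as couplings of one-dimensional systems}
\label{coupling}

In Sections \ref{coupling}--\ref{fundamental} we assume $n_1,n_2\ge1$
and put $n=n_1+n_2$. Let $\cM$ be the set of normalized elements of
$\cL^p_\bn$, so that $\cL^p_\bn\cong\cU_p\times\cM$.

For a balanced realization, $I-A$ is invertible by Lemma \ref{minimal}.
We may therefore apply the bilinear transformation
\[
s_1=\frac{1+z}{1-z},\quad s_2=\frac{1+w}{1-w},\quad
L=(I-A)^{-1}(I+A),\quad E=B^*(I-A^*)^{-1}.
\]
Put $G_0=G(1,1)$. As in one variable, $R$ is unitary if and only if
$G_0$ is unitary, $C(I-A)^{-1}=G_0E$ and $L+L^*=2E^*E$. With
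$S=\diag(s_1I_{n_1},s_2I_{n_2})$ one has
\begin{equation}
\label{pencil}
I-AZ=(I-A)(S+L)(S+I)^{-1},
\end{equation}
and the transfer function becomes
\begin{equation}
\label{form}
G=G_0\bigl(I-2E(S+L)^{-1}E^*\bigr),\qquad L=\Omega+E^*E,
\end{equation}
where $\Omega$ is skew-Hermitian. We partition
\[
\Omega=\begin{bmatrix}\Omega_1&K\\-K^*&\Omega_2\end{bmatrix},
\qquad E=\begin{bmatrix}E_1&E_2\end{bmatrix}.
\]
Conversely, every such triple $(G_0,\Omega,E)$ comes from exactly one
unitary $R$, with $A=(L-I)(L+I)^{-1}$. Letting $s_2$ or $s_1$ tend to
infinity shows that $(\Omega_1,E_1)$ and $(\Omega_2,E_2)$ realize the
sections $G(z,1)$ and $G(1,w)$ in the same way. We call $K$ the
\emph{coupling matrix}.

Let $\cV$ be the real vector space of all pairs $(\Omega,E)$; its
dimension is $n^2+2pn$. A pair is \emph{regular} if (\ref{form})
defines an element of $\cL^p_\bn$. The regular pairs form a set
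$\cV^\circ$, and taking $G_0=I$ gives a semialgebraic map
$\tau:\cV^\circ\to\cM$. Two pairs are \emph{equivalent} if they differ
by a change of basis in $\cU_{n_1}\times\cU_{n_2}$.

A \emph{hidden mode} of a pair consists of
$\sigma=(\sigma_1,\sigma_2)\in\CC^2$ and a nonzero
$\xi=\xi_1+\xi_2\in\CC^{n_1}\oplus\CC^{n_2}$ such that
\begin{equation}
\label{mode}
(\Sigma+\Omega)\xi=0,\qquad E\xi=0,\qquad
\Sigma=\diag(\sigma_1I_{n_1},\sigma_2I_{n_2}).
\end{equation}
Since $\Omega$ is skew-Hermitian, this implies
\begin{equation}
\label{real}
\|\xi_1\|^2\re\sigma_1+\|\xi_2\|^2\re\sigma_2=0 .
\end{equation}

\begin{proposition}
\label{regular}
(i) A pair is regular if and only if $(E_1,\Omega_1)$ and
$(E_2,\Omega_2)$ are observable and there is no hidden mode with
$\sigma\in(i\RR)^2$.\\
(ii) The set $\cV\setminus\cV^\circ$ is closed and has codimension at
least $2p-1$. The pairs with a hidden mode have codimension at least
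$2p-2$.\\
(iii) The map $\tau$ is continuous, proper and onto.
\end{proposition}
\begin{proof}
(i) We use Lemma \ref{minimal}(ii) and (\ref{pencil}). At a point of
$\TT^2$ with $z,w\ne1$, the matrix $S$ is skew-Hermitian. Hence
$(S+L)\xi=0$ forces $E\xi=0$, and the zeros of $\det(I-AZ)$ at such
points correspond to the hidden modes with $\sigma\in(i\RR)^2$. On the
line $w=1$ the determinant is a nonzero multiple of
$\det(s_1I+L_{11})/(s_1+1)^{n_1}$. By the Hautus test, it vanishes for
some $z\in\TT$ exactly when $(E_1,\Omega_1)$ is unobservable. The line
$z=1$ is treated in the same way.

(ii) Closedness follows from Lemma \ref{minimal}(ii). For fixed
$(\sigma,\xi)$ satisfying (\ref{real}), the equations (\ref{mode})
define an affine subspace of $\cV$ of codimension $(2n-1)+2p$. The line
$\CC\xi$ depends on $2n-2$ parameters. Given $\xi$, the point $\sigma$
depends on three parameters, or on two if $\sigma\in(i\RR)^2$. This
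yields the bounds $2p-2$ and $2p-1$. The same count in one variable
shows that unobservability of $(E_j,\Omega_j)$ has codimension at least
$2p$.

(iii) Continuity is clear, and surjectivity is Theorem \ref{kummert}.
Suppose $G_k\to G$ in $\cM$. Any balanced realizations of the $G_k$
have a convergent subsequence in $\cU_{p+n}$. Comparing Taylor
coefficients shows that the limit is a balanced realization of $G$.
\end{proof}

For a regular pair, observability has two consequences. The group
$\cU_{n_1}\times\cU_{n_2}$ acts freely, and every hidden mode has
$\xi_1\ne0$ and $\xi_2\ne0$. By (\ref{real}) and part (i),
$\re\sigma_1$ and $\re\sigma_2$ are then nonzero and of opposite signs.
We call the mode \emph{positive} if $\re\sigma_2>0$. A regular pair
without positive hidden modes is called \emph{outer}.

\section{Hidden modes and a parametrization by Schur vectors}
\label{hidden}

In this section we describe the fibres of $\tau$. The \emph{flip} of a
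regular pair at a hidden mode $(\sigma,\xi)$ is the pair $(\Omega',E)$
with
\begin{equation}
\label{flip}
\Omega'=\Omega+\kappa(\xi_1\xi_2^*-\xi_2\xi_1^*),\qquad
\kappa=\frac{2\re\sigma_1}{\|\xi_2\|^2}
      =-\frac{2\re\sigma_2}{\|\xi_1\|^2}.
\end{equation}
Only the coupling matrix changes, by a term of rank one. We write
\[
X=\begin{bmatrix}X_1&X_2\end{bmatrix}=E(S+L)^{-1},
\]
and use primes for the objects attached to a second pair.

\begin{lemma}
\label{fliplemma}
The flipped pair has the same transfer function, and it has the hidden
mode $(-\bar\sigma,\xi)$. Moreover,
\begin{equation}
\label{blaschke}
X_1'=X_1\left(I+\Bigl(\frac{s_2+\bar\sigma_2}{s_2-\sigma_2}-1\Bigr)
\frac{\xi_1\xi_1^*}{\|\xi_1\|^2}\right).
\end{equation}
\end{lemma}
\begin{proof}
From (\ref{flip}) we get $\Omega'\xi=\Sigma^*\xi$. This gives the new
mode, and also $\xi^*(S+L')=\xi^*(S-\Sigma)$. Applying $X(S+L)=E$ to
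$\xi$ gives $X(S-\Sigma)\xi=0$, so we may put
\[
h=\frac{X\xi_1}{s_2-\sigma_2}=-\frac{X\xi_2}{s_1-\sigma_1}.
\]
Then $X(L'-L)=\kappa h\,\xi^*(S-\Sigma)$, and therefore $(X-\kappa
h\xi^*)(S+L')=E$. Thus $X'=X-\kappa h\xi^*$. The first block of this
identity is (\ref{blaschke}). Since $E\xi=0$, we also have
$X'E^*=XE^*$.
\end{proof}

The outer pair in the next theorem is a state-space version of the
extremal Agler decomposition produced by Kummert's construction; see
\cite{BSV05,BK13,Kne21}, and \cite{GW04,Kne10} for $p=1$. For $p=1$ the
minimal decompositions are classified by invariant subspaces in
\cite{Kne15}. What we shall need is the description by the elementary
moves (\ref{flip}).

\begin{theorem}
\label{fibres}
Every $G\in\cM$ is realized by an outer pair, unique up to equivalence.
Every regular pair is carried to an outer pair by finitely many flips
at positive modes. A regular pair is the only one in its fibre, up to
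equivalence, if and only if it has no hidden mode. The outer pairs form
an open set, and so do the regular pairs without hidden modes.
\end{theorem}
\begin{proof}
Let $H$ be the closed right half-plane together with $\infty$. For a
regular pair, observability of $(E_2,\Omega_2)$ shows that
$(s_2I+L_{22})^{-1}$ is analytic on $H$. Block elimination gives
$X_1=\widehat E(s_2)(s_1I+\widehat L(s_2))^{-1}$, where
\[
\widehat E=E_1-E_2(s_2I+L_{22})^{-1}L_{21},\qquad
\widehat L=L_{11}-L_{12}(s_2I+L_{22})^{-1}L_{21}.
\]
Let $O(s_2)$ be the matrix with block rows $\widehat E(-\widehat L)^j$,
$0\le j<n_1$. These are the first Laurent coefficients of $X_1$ at
$s_1=\infty$. The matrix $O$ is rational, analytic on $H$ and injective
at $\infty$. By the Hautus test, it fails to be injective at a finite
$\sigma_2\in H$ exactly when there is a hidden mode with this second
coordinate; the correspondence is
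$\xi_2=-(\sigma_2I+L_{22})^{-1}L_{21}\xi_1$. So a regular pair is outer
if and only if $O$ is injective on the compact set $H$, which is an
open condition. Interchanging the variables treats the modes that are
not positive. This proves the last assertion.

Fix a maximal minor of $O$ that is not identically zero. By
(\ref{blaschke}), a flip at a positive mode multiplies it by
$(s_2+\bar\sigma_2)/(s_2-\sigma_2)$. The minor remains analytic on $H$,
since the flipped pair is regular, and so it loses one zero there.
Hence any sequence of such flips ends, at an outer pair.

For uniqueness, note that $L+L^*=2E^*E$ gives
\begin{equation}
\label{agler}
I-G(s)G(t)^*=2\sum_{j=1}^2(s_j+\bar t_j)X_j(s)X_j(t)^* .
\end{equation}
Take two outer pairs for $G$, and put $s_2=t_2\in i\RR$. Then the
kernels $X_1(s)X_1(t)^*$ and $X_1'(s)X_1'(t)^*$ agree. Hence
$X_1'=X_1\Theta(s_2)$ and $O'=O\Theta$, with $\Theta(s_2)$ unitary.
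Since $O$ and $O'$ are injective on $H$, the function $\Theta$ is
rational, and $\Theta$ and $\Theta^{-1}$ are analytic on $H$. By
reflection in the imaginary axis $\Theta$ has no poles, so it is
constant.

Now (\ref{agler}) shows that the kernels with $j=2$ agree as well, so
$X_2'=X_2\Theta_2$ for a constant unitary $\Theta_2$. After an
equivalence we have $X'=X$. Letting $s_1=s_2\to\infty$ gives $E'=E$,
and then $X(L-L')=0$. The columns of $X$ are linearly independent over
$\CC$, as one sees from observability by letting each variable in turn
tend to infinity. Hence $L=L'$.

A pair with a hidden mode is not equivalent to its flip. Indeed, an
equivalence would fix both observable pairs $(E_j,\Omega_j)$ and so be
the identity. Conversely, let $x$ have no hidden mode, so that it is
outer. Any pair in its fibre is carried by flips to a pair equivalent
to $x$. Since a flip always leaves a hidden mode, no flip can have been
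used.
\end{proof}

We now bring in the atlas of \cite[Sect.\ 7]{HOP} for one-variable
lossless functions of degree $m$, modulo constant unitary factors on
the left. Each of its charts has as coordinates $m$ Schur vectors,
which range freely over the open unit ball $\mathbb B$ of $\CC^p$. It
assigns to them a balanced realization by explicit smooth semialgebraic
formulas. Finitely many charts suffice. Choose one chart for $m=n_1$
and one for $m=n_2$. Through the bilinear transformation, a point
$(v,K)\in\mathbb B^{n}\times\CC^{n_1\times n_2}$ then determines a pair
$(\Omega,E)$.

\begin{theorem}
\label{schur}
Let $\mathcal O$ be the open set of those $(v,K)$ whose pair is outer.
Formula (\ref{form}) is a continuous bijection from
$\cU_p\times\mathcal O$ onto the set of $G\in\cL^p_\bn$ whose sections
lie in the two chosen charts. The complement of $\mathcal O$ has
codimension at least $2p-2$, and
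\[
\dim\cL^p_\bn=p^2+2p(n_1+n_2)+2n_1n_2 .
\]
\end{theorem}
\begin{proof}
A one-variable minimal balanced realization is unique up to a unique
unitary change of basis. So the equivalence class of outer pairs of $G$
contains exactly one pair whose blocks $(\Omega_j,E_j)$ are those of
the charts. This proves bijectivity, and the dimension formula follows.
The action of $\cU_{n_1}\times\cU_{n_2}$ gives a semialgebraic
injection
\[
\cU_{n_1}\times\cU_{n_2}\times\mathbb B^n\times\CC^{n_1\times n_2}
\longrightarrow\cV
\]
between sets of equal dimension. The codimension bound therefore
follows from Proposition \ref{regular}(ii).
\end{proof}

Thus for $p\ge2$ almost every choice of Schur vectors and coupling
matrix is allowed. The inverse of this parametrization is not
continuous in general, as the next section shows.

\section{The fundamental group and overlapping canonical forms}
\label{fundamental}

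Throughout this section $p\ge2$. We start from a commutator loop of the
kind familiar from symbols in $K$-theory.

\begin{lemma}
\label{loop}
The space $\cM$ contains a loop of index $\pm1$.
\end{lemma}
\begin{proof}
Since $\pi_3(\SU_2)\to\pi_3(\cU_p)$ is an isomorphism, it suffices to
treat $p=2$ and border by an identity matrix. Let $\Pi_t$ be the
orthogonal projection onto $(\cos t,\sin t)^T$, and put
$b_t(z)=I+(z-1)\Pi_t$. The two paths
\[
b_0(z)^{n_1-1}\,b_0(z)b_t(w)\,b_0(w)^{n_2-1},\qquad
b_0(z)^{n_1-1}\,b_t(w)b_0(z)\,b_0(w)^{n_2-1},
\]
with $0\le t\le\pi/2$, have the same end points and so form a loop in
$\cM$. On the first path, $\rho=I$. On the second, $\rho$ is conjugate
to the commutator of $b_t(w)$ and $b_0(z)$. It thus lies in $\SU_2$,
and
\[
\tr\rho=2-|1-z|^2|1-w|^2\sin^2t\cos^2t .
\]
The squared Frobenius norm of $\rho+I$ is $4+2\tr\rho$. It vanishes
only at $(t,z,w)=(\pi/4,-1,-1)$, where its Hessian is nondegenerate. So
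$-I$ is a regular value with a single preimage, and the degree is
$\pm1$.
\end{proof}

\begin{lemma}
\label{connected}
The set $\cF^\circ$ of triples $(x,\sigma,\xi)$, where $x\in\cV^\circ$
and $(\sigma,\xi)$ is a positive hidden mode of $x$, is path connected.
\end{lemma}
\begin{proof}
The solutions $(\sigma,\xi)$ of (\ref{real}) with $\xi_1,\xi_2\ne0$ and
$\re\sigma_2>0$ form a connected manifold. The solutions $x\in\cV$ of
(\ref{mode}) form an affine bundle $\cF$ over it. It suffices to show
that the pairs which are not regular have codimension at least $2$ in
each fibre.

The affine map from a fibre to the blocks $(\Omega_1,E_1)$ is onto. To
see this, solve $E_2\xi_2=-E_1\xi_1$ and
$K\xi_2=-(\sigma_1I+\Omega_1)\xi_1$. The remaining equation
$\Omega_2\xi_2=K^*\xi_1-\sigma_2\xi_2$ has a skew-Hermitian solution by
(\ref{real}). So unobservability of $(E_1,\Omega_1)$ has codimension at
least $2p$ in the fibre. The same holds for $(E_2,\Omega_2)$.

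Next, let $(\sigma',\xi')$ be a second hidden mode, with
$\sigma'\in(i\RR)^2$. Then $\xi'$ is not parallel to $\xi$, for
otherwise $\sigma'=\sigma$. Computing $\xi^*\Omega\xi'$ in two ways
gives $\xi^*(\Sigma^*+\Sigma')\xi'=0$, which is a nontrivial complex
linear condition on $\xi'$. So $(\sigma',\CC\xi')$ depends on at most
$2n-2$ parameters. Each choice imposes $2n-3$ further conditions on
$\Omega$ and $2p$ on $E$. The codimension is thus at least $2p-1$.
\end{proof}

\begin{theorem}
\label{pione}
For $p\ge2$ and $n_1,n_2\ge1$, the space $\cL^p_\bn$ is path connected,
and its inclusion in $\cC^p_\bn$ induces an isomorphism
$\pi_1(\cL^p_\bn)\cong\ZZ^2$.
\end{theorem}
\begin{proof}
The complement of $\cV^\circ$ in the vector space $\cV$ has codimension
at least $3$. Hence $\cV^\circ$ is connected and simply connected, and
$\cM$ is path connected. It remains to prove that the index
$\pi_1(\cM)\to\ZZ$ is bijective. By Lemma \ref{loop}, it is enough to
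show that $\pi_1(\cM)$ is cyclic.

Fix $x_0\in\cV^\circ$. If $\tau(x)=\tau(x')$, take a path from $x_0$ to
$x$ and a path from $x'$ to $x_0$. Their images form a loop, whose
class $g(x,x')$ does not depend on the paths. We have
$g(x,x')g(x',x'')=g(x,x'')$, and $g(x,x')$ is unchanged when $x$ and
$x'$ move continuously subject to $\tau(x)=\tau(x')$. In particular
$g(x,x')=1$ for equivalent pairs.

These classes generate $\pi_1(\cM)$. Indeed, any loop is homotopic to a
semialgebraic loop. The latter has a semialgebraic lift to $\cV^\circ$,
which is continuous except at finitely many points. At these points the
lift has one-sided limits in $\cV^\circ$, because $\tau$ is proper. The
class of the loop is the product of the classes $g$ of the jumps.

By Theorem \ref{fibres}, $\pi_1(\cM)$ is therefore generated by the
classes $g(x,x')$ in which $x'$ is a flip of $x$ at a positive mode.
The flip depends continuously on the point of $\cF^\circ$. By Lemma
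\ref{connected}, all these classes are equal.
\end{proof}

Let $\cN\subset\cL^p_\bn$ be the set of functions that have
inequivalent balanced realizations.

\begin{theorem}
\label{singular}
Let $p\ge2$ and $n_1,n_2\ge1$.\\
(i) The set $\cN$ is nonempty, closed and of codimension at least
$2p-2$.\\
(ii) A balanced realization can be chosen continuously on a
neighborhood of $G$ in $\cL^p_\bn$ if and only if $G\notin\cN$. In
particular, $\cL^p_\bn$ has no open cover by continuous balanced
canonical forms.\\
(iii) The space $\cL^p_\bn$ is not a topological manifold.
\end{theorem}
\begin{proof}
Consider the proper map $\cU_p\times\cV^\circ\to\cL^p_\bn$. By Theorem
\ref{fibres}, the preimage of $\cN$ is the closed set on which there is
a hidden mode. So $\cN$ is closed. The bound on its codimension follows
from Proposition \ref{regular}(ii), because every fibre contains a free
orbit of $\cU_{n_1}\times\cU_{n_2}$.

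Over the complement of $\cN$ the fibres are single orbits. There the
map is a principal bundle with a compact connected group. It therefore
has local sections, and every loop avoiding $\cN$ lifts to a loop. As
$\cV^\circ$ is simply connected, \emph{every loop avoiding $\cN$ has
index zero}. Lemma \ref{loop} now shows that $\cN\ne\emptyset$. This
proves (i) and one half of (ii).

Suppose that a continuous choice exists near $G$. By Proposition
\ref{regular}(ii), any balanced realization $R$ of $G$ is a limit of
balanced realizations $R_k$ without hidden modes. The realization
chosen for the transfer function of $R_k$ must be equivalent to $R_k$.
By compactness of the group, the one chosen for $G$ is equivalent to
$R$. Since $R$ was arbitrary, $G\notin\cN$.

Finally, suppose that $\cL^p_\bn$ is a manifold, necessarily of
dimension $d=\dim\cL^p_\bn$. A subset of dimension at most $d-2$ does
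not disconnect a $d$-dimensional ball \cite[Ch.\ IV]{HW}. Cut a given
loop into arcs lying in coordinate balls, move their end points off
$\cN$, and join these again inside each ball without meeting $\cN$.
This shows that every loop is homotopic to one avoiding $\cN$, in
contradiction with Lemma \ref{loop}.
\end{proof}

\begin{remark}
The singularities are easy to see for $\bn=(1,1)$. If the vectors $E_1$
and $E_2$ are independent, every $K\in\CC$ is allowed, and distinct
values give distinct functions. If $E_1=E_2\ne0$, the pair is regular
exactly when $\re K\ne0$, and the flip is $K\mapsto-\bar K$. Two sheets
of the parameter space are thus glued along a set of codimension
$2p-2$.
\end{remark}

\section{Deformations with stable denominators}
\label{deformations}

We return to arbitrary $p\ge1$. A rational unitary function near $I$
can be contracted to $I$ by the Cayley transform. That contraction is
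of no use here, since in two variables the resulting denominators need
not split into stable and antistable factors. In this section we
construct a contraction that preserves the splitting. It applies the
Birkhoff factorization and the rescaling of the variable, both standard
for loop groups \cite[Ch.\ 8]{PS86}, to $z$ alone. The point is that
all new denominators then depend on $w$ alone, so that they do split.

Let $Y$ be a compact metric space. A \emph{polynomial family} is a
Laurent polynomial in $z,w$ whose coefficients are continuous functions
on $Y$. It is a \emph{stable family} if each of its members is a stable
polynomial. We use two rings of functions on $Y\times\TT^2$:
\begin{itemize}
\item $\cA(Y)$ consists of the quotients $P/|q|^2$, where $P$ is a
polynomial family and $q$ a stable family;
\item $\cB(Y)$ consists of the quotients $a/b$ of polynomial families
independent of $z$, where $b$ has no zero on $Y\times\TT$.
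\end{itemize}
Both are closed under conjugation, and $\cB(Y)$ contains the inverse of
each of its nowhere vanishing elements. A matrix with entries in
$\cA(Y)$ is called an \emph{admissible family}.

\begin{lemma}
\label{families}
(i) A stable family on a closed subset of $Y$ extends to a stable
family on $Y$.\\
(ii) We have $\cB(Y)\subset\cA(Y)$, and every continuous map
$Y\to\cL^p_\bn$ is admissible.\\
(iii) A continuous matrix function on $Y\times\TT^2$ is admissible if
it is admissible on each member of a finite closed cover of $Y$.
\end{lemma}
\begin{proof}
(i) Extend the coefficients, keeping the constant term equal to $1$.
The extension is stable on an open neighborhood $Y'$ of the subset.
Replace it by $q_y(r_yz,r_yw)$, where $r:Y\to[0,1]$ is continuous,
equals $1$ on the subset and vanishes off $Y'$.

(ii) By the Fej\'er--Riesz theorem, $|b|^2=c|q|^2$ with $c>0$ and $q$ a
stable polynomial in $w$ of bounded degree. Both are continuous in $y$,
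since $\log c$ and $\log q$ can be read off from the Fourier series of
$\log|b|^2$. So $a/b=a\bar b/(c|q|^2)$ lies in $\cA(Y)$. The second
claim is Lemma \ref{denominator}.

(iii) Extend the stable families by (i), and let $q$ be their product.
After multiplication by $|q|^2$, the function is a Laurent polynomial
of bounded degree for each $y$. Its Fourier coefficients are continuous
in $y$.
\end{proof}

Let $\cW$ be the Banach algebra of $p\times p$ matrix functions on
$\TT^2$ with absolutely convergent Fourier series. From now on $\|F\|$
is the sum of the operator norms of the coefficients, and for a family
it is the maximum of this over $Y$. By Wiener's lemma, admissible
families are continuous maps into $\cW$. Write $\cW=\cW_-\oplus\cW_+$,
where $\cW_-$ contains the negative powers of $z$ and $\cW_+$ the
nonnegative ones.

Every $F$ close enough to $I$ has a factorization
\begin{equation}
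\label{birkhoff}
F=F_-F_+,\qquad F_-^{\pm1}\in I+\cW_-,\qquad F_+^{\pm1}\in\cW_+ ,
\end{equation}
in which the factors and their inverses are within $O(\|F-I\|)$ of $I$.
To obtain it, use a Neumann series to find the element
$F_+^{-1}\in\cW_+$ for which the $\cW_+$-part of $FF_+^{-1}$ is $I$.

\begin{lemma}
\label{factors}
Let $F=P/|q|^2$ and $F^{-1}=P'/|q|^2$ be admissible, with $F$ close
enough to $I$ for (\ref{birkhoff}). Then $\bar qF_-$ and $\bar
qF_-^{-1}$ are polynomials in $z^{-1}$ whose coefficients have entries
in $\cB(Y)$.
\end{lemma}
\begin{proof}
Let the exponents of $z$ in $P$ and $P'$ lie in $[-m,m]$. Consider
\[
M=\bar qF_-=Pq^{-1}F_+^{-1},\qquad
M'=\bar qF_-^{-1}=F_+P'q^{-1},\qquad
M''=qF_+^{-1}=P'\bar q^{-1}F_- .
\]
Comparing the two expressions in each case shows that the exponents of
$z$ lie in $[-m,0]$ for $M$ and $M'$, and in $[0,m]$ for $M''$.
Moreover,
\begin{equation}
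\label{system}
q^2M=PM'',\qquad
\text{the coefficient of $z^0$ in $M$ is }\overline{q(0,w)}\,I .
\end{equation}
This is a finite linear system $Tu=f$ for the coefficients of $M$ and
$M''$ with respect to $z$. The entries of $T$ and $f$ lie in $\cB(Y)$.

The matrix $T$ is injective at each $(y,w)\in Y\times\TT$. Indeed, a
solution $(M_0,M_0'')$ of the homogeneous system satisfies
\[
F_-^{-1}M_0/\bar q=F_+M_0''/q .
\]
The left side contains only negative powers of $z$ and the right side
only nonnegative ones, so both vanish. Consequently $\det(T^*T)$ has no
zero, and $u=(T^*T)^{-1}T^*f$ has entries in $\cB(Y)$. The same
reasoning applies to $M'$, which is the unique solution of $M'M=\bar
q^{\,2}I$.
\end{proof}

\begin{proposition}
\label{contraction}
There are constants $\delta_0,C_0>0$, depending only on $p$, with the
following property. If $F$ is an admissible $\SU_p$-valued family on
$Y$ and $\|F-I\|\le\delta_0$, then there is an admissible
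$\SU_p$-valued family $(H_t)$ on $Y\times[0,1]$ such that
\[
H_0=I,\qquad H_1=F,\qquad \|H_t-I\|\le C_0\|F-I\| .
\]
\end{proposition}
\begin{proof}
Since $F^{-1}=F^*$, Lemma \ref{factors} applies to $F$. Define $\Phi_t$
by multiplying the coefficient of $z^{-j}$ in $F_-$ by $t^j$. Then
$\Phi_0=I$ and $\Phi_1=F_-$. On series without positive powers of $z$,
this operation is multiplicative and does not increase the norm. It
turns $\bar q$ into the conjugate of the stable family $q(tz,w)$. By
Lemma \ref{factors}, both $\Phi$ and $\Phi^{-1}$ are therefore
admissible on $Y\times[0,1]$.

To restore unitarity, factor $Q=\Phi^*\Phi$ as $Q_-Q_+$. By Lemma
\ref{factors}, the family $\Psi=\Phi\,(Q_-^*)^{-1}$ is admissible.
Since $Q=Q^*$,
\[
\Lambda:=\Psi^*\Psi=Q_+(Q_-^*)^{-1}=Q_-^{-1}Q_+^* .
\]
The last two expressions show that $\Lambda$ contains neither negative
nor positive powers of $z$. Hence
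\[
U_t(z,w)=\Psi_t(z,w)\,\Psi_t(1,w)^{-1}
\]
is unitary. It is admissible because $\Psi_t(1,w)^{-1}$ has entries in
$\cB(Y\times[0,1])$. Clearly $U_0=I$.

At $t=1$, put $J=F^{-1}\Psi_1=F_+^{-1}(Q_-^*)^{-1}$. Both $J$ and
$J^*=\Lambda J^{-1}$ lie in $\cW_+$, so $J$ does not depend on $z$. It
follows that $U_1=F(z,w)F(1,w)^{-1}$.

The remaining factor depends on $w$ only. The matrix
$\Gamma=(F(1,w)-I)(F(1,w)+I)^{-1}$ is skew-Hermitian and has entries in
$\cB(Y)$. Thus
\[
U_t\,(I+t\Gamma)(I-t\Gamma)^{-1}
\]
is an admissible unitary family joining $I$ to $F$. Multiplying its
first column by the conjugate of its determinant gives $H_t$, without
changing the end points. Every factor in this construction is within
$O(\|F-I\|)$ of $I$, uniformly in $t$ and independently of the degrees
involved.
\end{proof}

\section{The homotopy type in the limit of large bidegree}
\label{homotopy}

Let $Y$ be a compact polyhedron and $Y_0$ a subpolyhedron, possibly
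empty. We need one more lemma. Its second part follows the proof that
polynomial loops are dense \cite[Sect.\ 3.5]{PS86}.

\begin{lemma}
\label{density}
(i) Let $F$ be a continuous family of maps $\TT^2\to\SU_p$ on $Y$,
whose restriction to $Y_0$ is continuous into $\cW$. Then $F$ can be
approximated uniformly by $\SU_p$-valued families that are continuous
into $\cW$ and agree with $F$ on $Y_0$.\\
(ii) The $\SU_p$-valued Laurent polynomials are dense in the group
$\mathcal G$ of $\SU_p$-valued elements of $\cW$.
\end{lemma}
\begin{proof}
(i) Let $r$ retract a small neighborhood of $Y_0$ onto $Y_0$, and let
$\chi$ be a cutoff function supported in this neighborhood and equal to
$1$ on $Y_0$. Let $\widehat F$ be a Fej\'er mean of $F$ of high order.
Then $F'=\chi\,(F\circ r)+(1-\chi)\widehat F$ is continuous into $\cW$
and uniformly close to $F$. By Wiener's lemma and the holomorphic
functional calculus, so is the unitary family $F'(F'^*F')^{-1/2}$. It
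remains to multiply its first column by the conjugate of its
determinant.

(ii) We may assume $p\ge2$. Since $\SU_p$ is $2$-connected, every map
$\TT^2\to\SU_p$ is null-homotopic. By (i), $\mathcal G$ is connected.
Let $\mathcal G'$ be the closure of the polynomial subgroup, and let
$\mathfrak g$ be the set of $\Gamma\in\cW$ with
$\exp(t\Gamma)\in\mathcal G'$ for all real $t$. By the Lie--Trotter
formula, $\mathfrak g$ is a closed real subspace. It contains the
constants in $\mathfrak{su}_p$ and is invariant under conjugation by
unitary Laurent polynomials.

Let $J=e_1e_2^*-e_2e_1^*$, and let $\mu$ be a monomial of modulus one.
Conjugating $J$ by $\diag(\mu^{\pm1},1,\ldots,1)$ and adding gives
$2(\re\mu)J\in\mathfrak g$. The constant conjugates of $J$ span
$\mathfrak{su}_p$, so $\mathfrak g$ contains all
$\mathfrak{su}_p$-valued elements of $\cW$. Hence the subgroup
$\mathcal G'$ is open, and it equals $\mathcal G$.
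\end{proof}

We come to the main result.

\begin{theorem}
\label{main}
Let $p\ge1$, and let $F:Y\to\cC^p_\bn$ be continuous, with
$F(Y_0)\subset\cL^p_\bn$. For all sufficiently large $N$, the family
$(zw)^NF$ is homotopic, relative to $Y_0$, to a continuous family of
lossless functions of bidegree $\bn+(pN,pN)$.
\end{theorem}
\begin{proof}
Write $F=F'\diag(\det F,1,\ldots,1)$. The family $F'$ is
$\SU_p$-valued, and it is admissible on $Y_0$. We first deform both
factors, relative to $Y_0$, into admissible families.

\emph{The determinant.} There is a unique representation $\det
F_y=c_yz^{n_1}w^{n_2}e^{i\phi_y}$ with $c_y\in\TT$ and $\phi_y$ real,
continuous and of mean zero. It depends continuously on $y$. On $Y_0$
we have $\phi_y=-2\operatorname{Im}\log q_y$, by Lemma
\ref{denominator}. Extend $q$ to a stable family on $Y$, and deform
$\phi$ linearly into $-2\operatorname{Im}\log q$.

\emph{The special unitary factor.} Uniformly close unitary families
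that agree on $Y_0$ are homotopic relative to $Y_0$. So by Lemma
\ref{density}(i) we may assume that $F'$ is continuous into $\cW$, and
it suffices to approximate it by an admissible family $F''$ that agrees
with it on $Y_0$.

Given $\delta>0$, triangulate $(Y,Y_0)$ so finely that
$\|F'_y(F'_{y'})^{-1}-I\|<\delta$ whenever $y$ and $y'$ lie in one
simplex. Put $F''=F'$ on $Y_0$. At each other vertex $v$, use Lemma
\ref{density}(ii) to choose an $\SU_p$-valued Laurent polynomial
$F''_v$ with $\|F''_v(F'_v)^{-1}-I\|<\delta$. Suppose that $F''$ has
been defined and is admissible on the union of $Y_0$ and the
$(j-1)$-skeleton, with
\begin{equation}
\label{close}
\|F''(F')^{-1}-I\|=O(\delta).
\end{equation}
Let $\Delta$ be a $j$-simplex not in $Y_0$, and let $v$ be one of its
vertices. On $\partial\Delta$, the family $F''(F''_v)^{-1}$ is
admissible and within $O(\delta)$ of $I$. Use Proposition
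\ref{contraction} to join it to $I$ across a collar of
$\partial\Delta$, and extend it by $I$ over the rest of $\Delta$. Then
multiply on the right by $F''_v$.

This extends $F''$ over the $j$-skeleton. The extension is admissible
by Lemma \ref{families}(iii), and it satisfies (\ref{close}) with a new
constant. The constants depend only on $p$ and $\dim Y$. For small
$\delta$ the induction can therefore be completed, and it gives the
required approximation.

\emph{Removal of the unstable poles.} We may now assume that
$F=P/|q|^2$ is admissible on all of $Y$, for a new stable family $q$.
Put $q_r(z,w)=q(rz,rw)$ and
\[
G_r=(zw)^N\,\frac{\bar q_r}{q_r}\,F,\qquad 0\le r\le1,
\]
where $N$ is so large that $(zw)^NP$ and $(zw)^N\bar q$ are
polynomials. This homotopy starts at $(zw)^NF$. It ends at
$(zw)^NP/q^2$, which is unitary on $\TT^2$ and analytic near
$\overline\DD^2$, hence lossless.

Over $Y_0$ every $G_r$ is lossless, being the product of $F$ and a
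scalar lossless function. By the homotopy extension property, the
reverse of this homotopy on $Y_0$ extends to a homotopy of lossless
families on $Y$ starting from $G_1$. The concatenation of the two
homotopies retraces its own path over $Y_0$. A second use of the
extension property makes it stationary there.
\end{proof}

\begin{corollary}
\label{limit}
Let $p\ge1$ and $n_1,n_2\ge0$. The maps $G\mapsto(zw)^{-N}G$ define a
weak homotopy equivalence from the mapping telescope of
\[
\cL^p_\bn\xrightarrow{\;zw\;}\cL^p_{\bn+(p,p)}
\xrightarrow{\;zw\;}\cL^p_{\bn+(2p,2p)}\xrightarrow{\;zw\;}\cdots
\]
to $\cC^p_\bn$. In particular, for $k\ge1$,
\[
\varinjlim_N\ \pi_k\bigl(\cL^p_{\bn+(pN,pN)}\bigr)\cong
\pi_k(\cU_p)\oplus\pi_{k+1}(\cU_p)^2\oplus\pi_{k+2}(\cU_p).
\]
For fixed $k$ and $p$, the map $\pi_k(\cL^p_\bn)\to\pi_k(\cC^p_\bn)$ is
onto whenever $n_1$ and $n_2$ are both sufficiently large.
\end{corollary}
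\begin{proof}
Theorem \ref{main} for a sphere and its base point gives surjectivity
on homotopy groups. For a ball and its boundary it gives injectivity.
The groups (\ref{groups}) are finitely generated, so surjectivity holds
in some finite bidegree. Multiplication by $\diag(z^aw^b,1,\ldots,1)$
carries it to all larger bidegrees.
\end{proof}

\begin{remark}
For $p\ge2$ and $k\ge2$ we have not proved that $\pi_k(\cL^p_\bn)$ is
isomorphic to its limit in any finite bidegree. For $k\le1$, Theorem
\ref{pione} shows that this holds as soon as $n_1,n_2\ge1$.
\end{remark}

We conclude by showing that the restriction to two variables is
necessary. Lossless functions of $d$ variables are defined as in
Section \ref{preliminaries}. The proof rests on the known fact that
algebraic vector bundles over a torus have no Chern number (see, e.g.,
\cite{DR15}); the short argument is included.

\begin{proposition}
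Let $p\ge2$ and $d\ge3$. There is a continuous map $F:\TT^d\to\cU_p$
such that no product of $F$ with a monomial is homotopic to a lossless
function.
\end{proposition}
\begin{proof}
By setting the extra variables equal to $1$, we may take $d=3$, with
variables $z\in\TT$ and $w\in\TT^2$. A continuous unitary function
defines a family of Fredholm Toeplitz operators in $z$, indexed by $w$.
The first Chern number $\gamma$ of its index bundle
\cite[Appendix]{Atiyah} is a homotopy invariant. It is additive under
products and vanishes for monomials. Let $\Pi(w)$ be a continuous rank
one orthogonal projection whose range has Chern number $1$. For
$F=I+(z-1)\Pi(w)$, the operators are injective and their cokernels form
the range of $\Pi$. So $\gamma(F)=\pm1$.

It remains to show that $\gamma(G)=0$ if $G=\sum_jG_j(w)z^j$ is
lossless. Let $m$ be the winding number of $\det G$ in $z$; we may
assume $m\ge1$. The Toeplitz operators are injective. By one-variable
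realization theory, their cokernel bundle is isomorphic to the range of
the block Hankel matrix $(G_{i+j+1}(w))_{0\le i,j<m}$. This matrix is
rational, has no poles on $\TT^2$, and has constant rank $m$ there.

Clear denominators and take the $m$th exterior power. The result is a
polynomial matrix of rank one at every point of $\TT^2$, and hence of
rank one over the field of rational functions. By unique factorization
it equals $u(w)v(w)^T$, with polynomial vectors $u$ and $v$. The vector
$u$ has no zero on $\TT^2$, so it trivializes the determinant of the
cokernel bundle.
\end{proof}

\end{document}
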